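# What Possession Durations Reveal: Generic Identifiability of Gamma Semi-Markov Mixtures up to Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of absorbing semi-Markov processes are used to cluster football possessions, and their identifiability has been proved from complete event sequences. We show that the duration of a possession generically suffices. Suppose that the intermediate events of each component communicate and that the waiting times are gamma distributed, with distinct scales and no shape a multiple of $1/2$. Among models of minimal size and up to relabelling, the law of the duration then determines the numbers of clusters and of event types, the proportions, the gamma parameters and all principal minors of the transition matrices. A generic transition matrix is thus determined up to time reversal. This fails for exponential waiting times, and we show that it can fail for shape $1/2$. The final position of a possession started inside the pitch adds the spatial variances. A nonparametric version holds for positive transition matrices and densities of the form $t^{\alpha-1}\times$ analytic with generic exponents. On compact parameter sets, a generic gamma model is estimable from $n$ durations at rate $n^{-1/2}$. The cost in precision is nevertheless high. For one component with $E$ event types, transition probabilities of order $1/E$ and known, well-separated gamma laws, a task that takes $O(E^3\log E)$ vectors of event counts takes between $\exp(cE^2/\log E)$ and $\exp(E^C)$ durations.

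**Keywords:** clustering, event data, identifiability, mixture models, phase-type distributions, semi-Markov processes

## 1 Introduction

A football possession can be recorded as a sequence of timed and located events, or summarized by a few features such as its duration and its end points. Summaries are cheaper to collect, but they seem to discard what a simulator of play needs: which actions exist, how long each takes, and which action follows which.

This concern motivates the mixture model of Amezouwui et al. (2025). In each cluster, event types follow an absorbing Markov chain, waiting times are gamma distributed, and locations move by truncated Gaussian steps. These authors prove identifiability when whole sequences are observed. Cardot et al. (2019) identify a related semi-Markov mixture from two consecutive states and the time between them. Both arguments rest on observing individual waiting times and separating a finite mixture of gamma laws, as in Teicher (1963).

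In this paper, we ask what is lost when the events are not recorded at all. We take the extreme case in which only the total duration of each possession is observed.

The literature on absorption times suggests that most of the model should be lost. With exponential waiting times, the duration has a phase-type law. A chain with $E$ transient states has $E^2+E-1$ parameters, whereas its phase-type law has at most $2E-1$, and the resulting non-uniqueness is well documented (O'Cinneide, 1989; Lindqvist, 2023). Radulescu et al. (2023) solve the inverse problem for prescribed graphs with $2E-1$ rates. For general waiting times, flowgraph methods compute the absorption law from a given network (Butler and Huzurbazar, 1997). We know of no published result that recovers an unknown dense transition matrix from a continuous absorption law.

We show that the exponential case is exceptional within the gamma family. If intermediate events communicate, scales are distinct and no shape is a multiple of $1/2$, we describe exactly the models of minimal size that share a given duration law (Theorem 1). Generically, they differ only by relabelling and by running some clusters backwards in time. Consider a generic model with the four clusters and thirteen event types used by Amezouwui et al. (2025). One univariate law determines its 728 free transition probabilities, up to labels and sixteen choices of orientation. The reason is that each waiting time gives the Laplace transform its own branch point, and continuation around that point acts on the count of one hidden event type. We also show that exponentially many durations can be needed, so that detailed event data remain valuable for precision.

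Section 2 defines the model and its symmetries. Section 3 contains the identifiability results, and Section 4 treats estimation and sample size. Section 5 concludes. All proofs are in the Appendix.

## 2 Mixture model and aggregated observations

### 2.1 Random variables describing a possession

We use the model of Amezouwui et al. (2025), merging the start and the end of a possession into one state $0$. A *model* $\theta$ has $K$ components with proportions $\pi_k>0$. Component $k$ has $E_k\ge1$ intermediate events and an irreducible stochastic matrix on $\{0,\dots,E_k\}$,
$$
\Gamma_k=\begin{bmatrix} r_k & a_k^\top\\ R_k & Q_k\end{bmatrix}.
$$
A possession from component $k$ is a path $S_0=0,S_1,\dots,S_M$ of this chain, stopped at its first return to $0$. Given the path, the waiting times are independent. The one preceding event $i\in\{1,\dots,M\}$ is gamma with shape $\alpha_{k,S_i}$ and scale $\beta_{k,S_i}$. The *duration* $T$ is their sum.

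The set of *types* is $J=\{(k,e):1\le k\le K,\ 0\le e\le E_k\}$, and $|J|$ is the *size* of the model. Types $(k,0)$ are called *terminal*. Let $V_j$ be the number of waiting times of type $j$ in the possession, and set
$$
p_v=\mathbb P(V=v),\qquad \Phi(z)=\sum_v p_vz^v,\qquad z^v=\prod_{j\in J}z_j^{v_j}.
$$
With $Z_k=\operatorname{diag}(z_{k,1},\dots,z_{k,E_k})$, summation over paths gives
$$
\Phi(z)=\sum_{k=1}^K\pi_kz_{k,0}\Phi_k(z),\qquad \Phi_k(z)=r_k+a_k^\top Z_k(I-Q_kZ_k)^{-1}R_k. \tag{1}
$$
The Laplace transform of the duration is
$$
L(s)=\mathbb E[e^{-sT}]=\Phi(z(s)),\qquad z_j(s)=(1+\beta_js)^{-\alpha_j}. \tag{2}
$$
Durations therefore show $\Phi$, a function of $|J|$ variables, only along one unknown curve. The following lemma records the structure of $\Phi$ that we use.

**Lemma 1.** *For any model, $\Phi=N/D$, where the polynomials $N$ and $D$ have degree at most one in each variable and $D$ has no zero in the closed unit polydisc. For $z\in(0,1]^J$ and $j\in J$, replacing $z_j$ by $uz_j$ turns $\Phi(z)$ into*
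$$
m(u)=A+\frac{Bu}{1-Cu},\qquad B>0,\quad 0\le C<1. \tag{3}
$$

### 2.2 Transformations that preserve the duration

Let $\kappa_{k,e}$ be the expected number of occurrences of event $e$ in component $k$, with $\kappa_{k,0}=1$. The *time reversal*
$$
\Gamma_k^*[e,f]=\kappa_{k,f}\,\Gamma_k[f,e]/\kappa_{k,e}
$$
generates the intermediate events in the opposite order. It leaves the laws of $V$ and $T$ unchanged, and it has the same principal minors as $\Gamma_k$.

We call two models *equivalent*, and write $\theta\equiv\tilde\theta$, if their components, and the intermediate events within each component, can be relabelled so that:

- they have the same $K$, $E_k$, $\pi_k$ and waiting-time laws;
- for every $k$, the corresponding principal minors of $\Gamma_k$ and $\tilde\Gamma_k$ are equal.

The second condition is well understood. A *cut* of a square matrix is a partition of its indices into two sets, each of size at least two, for which both off-diagonal blocks have rank one. The associated *cut-transpose* is
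$$
\begin{bmatrix}X&pq^\top\\ uv^\top&Y\end{bmatrix}\longmapsto\begin{bmatrix}X&pu^\top\\ qv^\top&Y^\top\end{bmatrix}.
$$
By Chatterjee et al. (2024, Theorem 1.1), two irreducible matrices have equal corresponding principal minors if and only if finitely many cut-transposes, possibly none, turn the first into a matrix diagonally similar to the second or to its transpose. The case without cuts is due to Hartfiel and Loewy (1984) and Loewy (1986).

We say that *intermediate events communicate* if $\sum_{i\ge1}Q_k^i$ has positive entries for every $k$. The next lemma describes what the counts $V$ would determine if they were observed. Its principle is not new: Pemmasani (2026) relates the occupation law of a finite chain to principal minors and time reversal.

**Lemma 2.** *Equivalent models have the same law of $V$ after relabelling. Conversely, suppose that intermediate events communicate in $\theta$, and that a bijection between the types of $\theta$ and $\tilde\theta$ preserves the waiting-time laws and the law of $V$. Then this bijection is a relabelling under which $\theta\equiv\tilde\theta$.*

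## 3 Identifiability from durations

### 3.1 Main result

The following conditions are imposed on the true model only.

**Assumption 1.**

1. Intermediate events communicate.
2. The scales $\beta_j$, $j\in J$, are pairwise distinct.
3. For every $j\in J$, $2\alpha_j$ is not an integer.

**Theorem 1.** *Let $\theta$ satisfy Assumption 1. No model of smaller size has the same duration law. A model $\tilde\theta$ of the same size has the same duration law if and only if $\tilde\theta\equiv\theta$.*

*In particular, two models of arbitrary sizes that both satisfy Assumption 1 have the same duration law if and only if they are equivalent.*

Thus the duration determines the joint law of the hidden cluster and the hidden event counts. It determines the three indicators by which Amezouwui et al. (2025) interpret a cluster: the expected number of events, the expected count of each event, and the expected duration. It cannot, of course, attach a name such as "pass" to a recovered event type.

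**Corollary 1.** *Suppose that $\theta$ satisfies Assumption 1 and that no $\Gamma_k$ has a cut. Any model of size at most $|J|$ with the same duration law is obtained from $\theta$ by relabelling and by replacing some of the $\Gamma_k$ with $\Gamma_k^*$. For fixed $K,E_1,\dots,E_K$, these hypotheses hold on an open dense set of parameters of full Lebesgue measure.*

The proof of Theorem 1 first locates the scales as branch points of $L$. It then reads each shape modulo one from the values of $L$ on successive sheets. The following lemma completes the argument. Exponents up to two appear in it because comparing two ratios $N/D$ produces polynomials of degree two in each variable.

**Lemma 3.** *Under Assumptions 1.2 and 1.3, the functions $z(s)^v$ and $z(s)^v\log(1+\beta_js)$, for $v\in\{0,1,2\}^J$ and $j\in J$, are linearly independent over the rational functions of $s$.*

### 3.2 Spatial parameters

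In the spatial part of the model, an event of type $j$ with waiting time $\Delta t$ moves coordinate $h\in\{1,2\}$ by a centred Gaussian step of variance $\eta_{j,h}^2\Delta t$, truncated to the rectangular pitch. Let $U_M$ be the final position. The next result shows that no intermediate position is needed.

**Theorem 2.** *Let $\theta$ satisfy Assumption 1 and let $\tilde\theta$ have size at most $|J|$. Suppose that $(\theta,\eta)$ and $(\tilde\theta,\tilde\eta)$ give the same law of $(T,U_M)$ from one starting point in the interior of the pitch. Then $\tilde\theta\equiv\theta$ and, under the same relabelling, $\tilde\eta_{j,h}^2=\eta_{j,h}^2$ for all $j$ and $h$.*

### 3.3 Nonparametric waiting times

The gamma family can be replaced by an infinite-dimensional one, at the price of an arithmetic condition. We call a model *regular* if all entries of the $\Gamma_k$ are positive and the waiting time of type $j$ has density
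$$
f_j(t)=t^{\alpha_j-1}h_j(t),
$$
where $\alpha_j>0$, $h_j$ is real-analytic on $[0,\infty)$ and $h_j(0)>0$. Both $\alpha_j$ and $h_j$ are unknown.

**Theorem 3.** *Let $\theta$ be a regular model such that $1$ and the $\alpha_j$, $j\in J$, are linearly independent over $\mathbb Q$. No regular model of smaller size has the same duration law. A regular model of the same size has the same duration law if and only if it is equivalent to $\theta$.*

The condition holds for almost every vector of exponents, and it allows gamma laws with tied scales. The proof uses the expansion of the duration law at small times. In the exponential case, the first term of this expansion is known to give the length of the shortest path (Li and Kolomeisky, 2013). Here the full expansion separates all count vectors.

### 3.4 Connection to phase-type models

Integer shapes give rational Laplace transforms, which have no branch points. Identifiability already fails with $K=E_1=1$ and an exponential intermediate time. If $q$ is the probability of repeating that event and $\beta$ its scale, then $L$ depends on $(q,\beta)$ only through $\beta/(1-q)$.

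Ties cannot be allowed without restriction either. If all waiting times share one law and $\Gamma_k[e,0]$ does not depend on $e$, the other transition probabilities have no effect on $T$.

The exclusion of half-integers is less expected. The following result shows that it cannot be dropped.

**Proposition 1.** *There is a continuum of pairwise non-equivalent models with the same duration law, all with $K=1$, $E_1=2$, positive transition matrices, distinct scales and no integer shape. Their two intermediate shapes equal $1/2$.*

## 4 Inference from durations

### 4.1 Parameter estimation and model selection

We return to gamma waiting times and observe $n$ independent durations, with empirical distribution function $F_n$. Let $F_\theta$ be the distribution function of $T$. Let $\Theta$ be a finite union of compact sets of models, each with fixed $K,E_1,\dots,E_K$.

We select the smallest size for which some $\theta\in\Theta$ satisfies $\|F_n-F_\theta\|_\infty\le\sqrt{\log n/n}$. The estimator $\hat\theta$ minimizes $\|F_n-F_\theta\|_\infty$ over the models of $\Theta$ of that size, and is arbitrary if no size qualifies. We write $d(\theta,\theta_0)$ for the Euclidean distance from $\theta$ to the set of models equivalent to $\theta_0$, with $d=\infty$ if none has the dimensions of $\theta$.

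**Assumption 2.** All entries of the $\Gamma_k$ are positive. For every $k$ and all intermediate events $e\ne f$,
$$
a_k[e]\,Q_k[e,f]\,R_k[f]\ne a_k[f]\,Q_k[f,e]\,R_k[e].
$$

This generic condition says that the possessions $(e,f)$ and $(f,e)$ have different probabilities.

**Theorem 4.** *If the true model $\theta_0\in\Theta$ satisfies Assumptions 1 and 2, there are $c>0$ and $n_0$, depending on $\theta_0$ and $\Theta$, such that for all $n\ge n_0$ and $x>0$,*
$$
\mathbb P\left(d(\hat\theta,\theta_0)>x/\sqrt n\right)\le2e^{-cx^2}+2n^{-2}.
$$
*In particular, the numbers of clusters and of event types are estimated consistently.*

### 4.2 Number of possessions required

The constants in Theorem 4 hide the effect of the number of event types. To measure it, take $K=1$ and $E_1=E$, and suppose that the gamma parameters are known. Let the shapes lie in $[1.1,1.4]$, and let the scales lie in $[1,2]$ and be at least $1/(2E)$ apart. Let $\mathcal G_E$ be the set of stochastic matrices such that
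$$
\frac1{4E}\le\Gamma[e,f]\le\frac3{4E}\qquad(e\ge0,\ f\ge1).
$$
The products $Q[e,f]Q[f,e]$, $e\ne f$, are functions of principal minors, so they are identified. Consider the task of estimating all of them within a factor of two, with probability at least $2/3$ for every $\Gamma\in\mathcal G_E$. Let $n_T(E)$ and $n_V(E)$ be the smallest sample sizes for which some estimator succeeds from durations and from count vectors, respectively.

**Theorem 5.** *In this setting, there are absolute constants $c,C,E_0>0$ such that, for $E\ge E_0$,*
$$
n_V(E)\le CE^3\log E\qquad\text{and}\qquad \exp(cE^2/\log E)\le n_T(E)\le\exp(E^C).
$$

## 5 Conclusion

Under Assumption 1, the duration of a possession determines the minimal mixture that generated it, up to labels and principal-minor equivalence. Generically, the only structural information lost is the direction of time in each cluster. The results on durations use nothing specific to football, and apply equally to a survival time generated by hidden gamma-distributed stages.

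The results assume a correctly specified model, and Theorem 5 shows that durations are not a practical substitute for event data when there are many event types. Two questions remain open. We have not classified the models with integer or half-integer shapes, and we have not determined the exact power of $E$ in $\log n_T(E)$.

## Appendix: Proofs of the results

We use the following fact repeatedly. Put $b_j=-1/\beta_j$ and $\omega_j=e^{-2\pi\mathrm i\alpha_j}$. A polynomial identity in $s$, the $z_j(s)$ and the $\log(1+\beta_js)$ that holds for $s>0$ persists under analytic continuation along any path avoiding the points $b_j$. A loop with winding number $n_j$ around $b_j$ multiplies $z_j$ by $\omega_j^{n_j}$ and adds $2\pi\mathrm in_j$ to $\log(1+\beta_js)$. Winding numbers around distinct points can be prescribed freely.

**Proof of Lemma 1.** Since $\Gamma_k$ is irreducible, $Q_k$ has spectral radius below one. Hence $D_k=\det(I-Q_kZ_k)$ has no zero in the closed unit polydisc. Let $\Delta_k=\det(I-\Gamma_k\operatorname{diag}(1,Z_k))$. The Schur complement formula gives
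$$
\Phi_k=1-\Delta_k/D_k. \tag{4}
$$
Both determinants have degree at most one in each variable, and different components use different variables. The first claim follows from (1) with $D=\prod_kD_k$.

For (3), let $A$ and $B$ be the contributions to $\Phi(z)$ of possessions with $V_j=0$ and $V_j=1$. Irreducibility gives $B>0$. If $j$ is terminal, take $C=0$. Otherwise, by the Markov property, each further occurrence of $j$ inserts a first-return path from $j$ to itself that avoids $0$. This multiplies the contribution by the total weight $C$ of these paths. That weight is at most the probability of returning to $j$ before reaching $0$, which is below one. ∎

**Proof of Lemma 2.** For $S\subset\{1,\dots,E_k\}$, the coefficients of $\prod_{e\in S}z_{k,e}$ in $D_k$ and in $D_k-\Delta_k$ are $(-1)^{|S|}$ times the principal minors of $\Gamma_k$ on $S$ and on $S\cup\{0\}$, respectively. With (1) and (4), this proves the first claim.

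For the converse, identify the two sets of types through the bijection. In $\theta$, a type $j$ is terminal if and only if $V_j\le1$ almost surely. Hence every terminal type of $\tilde\theta$ is terminal in $\theta$. In both models, every type occurs with positive probability and each possession contains exactly one terminal type. The two sets of terminal types therefore coincide. An intermediate type belongs to component $k$ exactly when it can occur together with $(k,0)$. Thus the components correspond, $\pi_k=\tilde\pi_k$ and $\Phi_k=\tilde\Phi_k$.

The series
$$
-\log D_k=\sum_{i\ge1}\operatorname{tr}\big((Q_kZ_k)^i\big)/i
$$
has nonnegative coefficients. It contains a monomial involving all $E_k$ variables, since intermediate events communicate. Two nonconstant factors of $D_k$ would involve disjoint sets of variables, which would exclude such a monomial. So $D_k$ is irreducible and has degree one in each of these variables.

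Moreover, $D_k$ does not divide $\Delta_k$, because the counts are unbounded and $\Phi_k$ is not a polynomial. From $\Delta_k\tilde D_k=\tilde\Delta_kD_k$ we conclude that $D_k$ divides $\tilde D_k$. Comparing degrees and constant terms gives $\tilde D_k=D_k$, and then $\tilde\Delta_k=\Delta_k$. All principal minors agree. ∎

**Proof of Lemma 3.** After clearing denominators, suppose that
$$
\sum_vz(s)^v\Big(c_v(s)+\sum_jc_{v,j}(s)\log(1+\beta_js)\Big)=0
$$
with polynomial coefficients. The points $b_j$ are distinct, so continuation gives, for every $n\in\mathbb Z^J$ and $s>0$,
$$
\sum_v\Big(\prod_j\omega_j^{n_jv_j}\Big)z(s)^v\Big(c_v(s)+\sum_jc_{v,j}(s)\big[\log(1+\beta_js)+2\pi\mathrm in_j\big]\Big)=0.
$$
By Assumption 1.3, the numbers $1,\omega_j,\omega_j^2$ are distinct. The six sequences $\omega_j^{ln_j}$ and $n_j\omega_j^{ln_j}$, $l=0,1,2$, are therefore linearly independent. So are their products over $j$, as functions of $n$. It follows that every $c_{v,j}(s)$ vanishes, and then every $c_v(s)$. ∎

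**Proof of Theorem 1.** Equivalent models have the same duration law by Lemma 2 and (2). Conversely, suppose that $L=\tilde L$, so that
$$
N(z(s))\tilde D(\tilde z(s))=\tilde N(\tilde z(s))D(z(s)),\qquad s>0. \tag{5}
$$
After continuation along a loop based at $s>0$, all arguments are again in the unit polydisc. We may then divide by the denominators.

*Step 1: the scales.* Fix $j\in J$ and $s>0$, and let $m$ be the function (3) at $z(s)$. Suppose that $\beta_j$ is not a scale of $\tilde\theta$. Continue (5) along a loop that winds once around $b_j$ and around no other branch point of either model. The value of $\tilde L$ is unchanged, so $m(\omega_j)=m(1)$. This is impossible, because $m$ is injective and $\omega_j\ne1$.

Hence the $|J|$ distinct scales of $\theta$ all occur in $\tilde\theta$, whose size is at least $|J|$. From now on the sizes are equal. Each scale then occurs exactly once in $\tilde\theta$, and we index its types by $J$ so that $\tilde\beta_j=\beta_j$.

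*Step 2: the shapes modulo one.* Winding $n$ times around $b_j$ gives
$$
m(\omega_j^n)=\tilde m(\tilde\omega_j^n),\qquad n\in\mathbb Z. \tag{6}
$$
The left side is not constant, so $\tilde\omega_j\ne1$. For $|\xi|=1$ and $\xi\ne1$, absolute convergence of the Taylor series of $m$ gives
$$
c(\xi):=\lim_{l\to\infty}\frac1l\sum_{n=1}^lm(\omega_j^n)\xi^{-n}=\sum_{i\ge1:\ \omega_j^i=\xi}BC^{i-1}.
$$
If this sum is not empty, it equals $BC^{i_0-1}/(1-C^q)$. Here $i_0$ is its smallest index and $q$ is the order of $\omega_j$, with $C^\infty=0$. Since $C<1$, the unique maximizer of $c$ is $\xi=\omega_j$. The same calculation applied to the right side of (6) shows that it is $\tilde\omega_j$. Thus $\alpha_j-\tilde\alpha_j\in\mathbb Z$.

*Step 3: the counts and the shapes.* We now have $\tilde z_j(s)=\mu_j(s)z_j(s)$, where $\mu_j(s)=(1+\beta_js)^{\alpha_j-\tilde\alpha_j}$ is rational. With products taken coordinatewise,
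$$
N(w)\tilde D(\mu(s)w)-\tilde N(\mu(s)w)D(w)
$$
is a polynomial of degree at most two in each $w_j$, with coefficients rational in $s$. It vanishes at $w=z(s)$ by (5), so it is zero by Lemma 3. Comparing Taylor coefficients in $\Phi(w)=\tilde\Phi(\mu(s)w)$ gives $p_v=\tilde p_v\,\mu(s)^v$ for all $v$.

Setting $s=0$ yields $p_v=\tilde p_v$. Given $j$, choose $v$ with $p_v>0$ and $v_j\ge1$. The function $\mu(s)^v$ is then constant, while its order at $b_j$ is $v_j(\alpha_j-\tilde\alpha_j)$. Hence $\tilde\alpha_j=\alpha_j$, and Lemma 2 gives $\tilde\theta\equiv\theta$.

Finally, if both models satisfy Assumption 1, Step 1 applies in both directions and their sizes are equal. ∎

**Proof of Corollary 1.** By Theorem 1 and the result quoted in Section 2.2, after relabelling, $\tilde\Gamma_k$ equals $H^{-1}\Gamma_kH$ or $H^{-1}\Gamma_k^\top H$ for some invertible $H=\operatorname{diag}(h)$. Since $\tilde\Gamma_k$ is stochastic, $\Gamma_kh=h$ or $\Gamma_k^\top h=h$, respectively. The eigenvalue one is simple. In the first case $h$ is constant and $\tilde\Gamma_k=\Gamma_k$. In the second, $h$ is proportional to the invariant measure $(\kappa_{k,e})_e$ and $\tilde\Gamma_k=\Gamma_k^*$.

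A cut forces a $2\times2$ minor of off-diagonal entries to vanish. Thus the hypotheses can fail only on a locally finite union of proper algebraic sets. ∎

For the proofs of Theorems 2 and 4, define
$$
P_j=D^2z_j\partial_j\Phi=z_j(D\,\partial_jN-N\,\partial_jD).
$$
By Lemma 1, this polynomial is nonzero and has degree at most two in each variable. Its coefficients are denoted by $P_{j,v}$.

**Proof of Theorem 2.** Theorem 1 gives $\tilde\theta\equiv\theta$. Relabel so that both models have the same $\Phi$, shapes and scales. Fix a coordinate $h$ and let $Y$ be its total displacement. Let $T_j$ be the sum of the waiting times of type $j$, and put $\sigma=\sum_j\eta_{j,h}^2T_j$.

Condition on the types and the waiting times. Propose each step as the increment of a standard Brownian motion $W$ over an interval of length $\eta_{j,h}^2\Delta t$. If a proposal leaves the pitch, replace it by an independent draw from the truncated law. This construction has the required distribution.

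Let $\delta>0$ be the distance from the starting point to the boundary. Then $Y=W_\sigma$ unless $\sup_{t\le\sigma}|W_t|\ge\delta$, an event of probability at most $2e^{-\delta^2/(2\sigma)}$. Also $Y$ is bounded, $W_\sigma$ has fourth moment $3\sigma^2$, and $\sigma\le T\max_j\eta_{j,h}^2$. By the Cauchy–Schwarz inequality, for every integer $l\ge1$,
$$
\big|\mathbb E[Y^2\mid\text{types, times}]-\sigma\big|\le C_lT^l.
$$
Since $T^le^{-sT}\le l!\,s^{-l}$, as $s\to\infty$,
$$
\mathbb E[Y^2e^{-sT}]=\sum_j\eta_{j,h}^2\,\mathbb E[T_je^{-sT}]+O(s^{-l}),\qquad
\mathbb E[T_je^{-sT}]=\frac{\alpha_j\beta_j}{1+\beta_js}\,\frac{P_j(z(s))}{D(z(s))^2}.
$$
The expectation $\mathbb E[Y^2e^{-sT}]$ is the same in both models. With $c_j=\eta_{j,h}^2-\tilde\eta_{j,h}^2$, the function
$$
\Psi(s)=\sum_j\frac{c_j\alpha_j\beta_j}{1+\beta_js}P_j(z(s))
$$
is therefore $O(s^{-l})$ for every $l$.

Each term of $\Psi$ is a power of $s$ times a function of $1/s$ that is analytic at zero. Grouping exponents modulo one gives a finite sum $\Psi(s)=\sum_is^{-\gamma_i}g_i(1/s)$, with $g_i$ analytic at zero and the $\gamma_i$ distinct modulo one. If some $g_i$ were nonzero, $\Psi$ would be asymptotic to a nonzero multiple of a power of $s$. So $\Psi$ vanishes for large $s$, and by analyticity for all $s>0$.

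Lemma 3 now gives $\sum_jc_j\alpha_j\beta_jP_{j,v}/(1+\beta_js)=0$ for each $v$. The poles are distinct, so $c_jP_j=0$ and $c_j=0$ for every $j$. ∎

**Proof of Theorem 3.** The identity $L=\Phi(z(s))$ remains valid, with $z_j$ the Laplace transform of $f_j$. Equivalence thus implies equality of the duration laws. For the converse, Watson's lemma gives, as $s\to\infty$,
$$
z_j(s)\sim s^{-\alpha_j}H_j(1/s),\qquad H_j(x)=\sum_{i\ge0}\frac{h_j^{(i)}(0)\,\Gamma(\alpha_j+i)}{i!}x^i,
$$
where $H_j$ is a formal series with $H_j(0)>0$ and $\Gamma(\cdot)$ is Euler's function. Since $\Phi$ is analytic at zero,
$$
L(s)\sim\sum_{v\in\mathcal S}p_v\,s^{-\alpha\cdot v}H(1/s)^v,\qquad \mathcal S=\{v:p_v>0\}. \tag{7}
$$
Only finitely many terms lie above any given order, and $L$ determines the coefficient of each power of $s$.

In a regular model, $\mathcal S$ consists of all count vectors supported on one component with terminal count one. Hence $\mathcal S$ generates the group $\mathbb Z^J$, and its closed convex cone is the nonnegative orthant.

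Group the terms of (7) by the class of $\alpha\cdot v$ in $\mathbb R/\mathbb Z$. Within a class, the terms with the smallest exponent are positive and cannot cancel. So $L$ determines the set of classes $\{\alpha\cdot v\bmod1:v\in\mathcal S\}$. By the independence assumption, $v\mapsto\alpha\cdot v\bmod1$ is an isomorphism from $\mathbb Z^J$ onto the group generated by these classes. If $\tilde L=L$, this group is also an image of $\mathbb Z^{\tilde J}$, so $|\tilde J|\ge|J|$.

If the sizes are equal, the second map is an isomorphism too. We obtain an isomorphism $\mathbb Z^J\to\mathbb Z^{\tilde J}$ that preserves classes and sends $\mathcal S$ onto $\tilde{\mathcal S}$. Its linear extension sends the orthant onto the orthant, so it permutes the extreme rays. Being unimodular, it is a permutation of coordinates. After applying this permutation, each class yields the formal identity
$$
p_v\,s^{-\alpha\cdot v}H^v=\tilde p_v\,s^{-\tilde\alpha\cdot v}\tilde H^v,\qquad v\in\mathcal S. \tag{8}
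$$
Apply (8) to a terminal type alone, and then to a terminal type with one intermediate event. This gives $\tilde\alpha_j=\alpha_j$ and shows that $\tilde H_j$ is proportional to $H_j$, for every $j$. By analyticity, $\tilde f_j$ is proportional to $f_j$, and both are densities, so they are equal. Then (8) gives $\tilde p_v=p_v$, and Lemma 2 applies. ∎

**Proof of Proposition 1.** Give the intermediate events shape $1/2$ and scales $1$ and $2$, and give the terminal event shape $1/3$ and scale $3$. For $|u|\le1/20$, put $\delta=6/175-4u^2>0$. Choose $\xi>0$ such that $\sqrt\delta\,(2\xi+1/\xi)=8/5$, which is possible because $2\sqrt{2\delta}<8/5$. Define
$$
r=\frac12,\qquad a=\frac1{70}\begin{bmatrix}2\\1/\xi\end{bmatrix},\qquad R=\begin{bmatrix}1\\\xi\end{bmatrix},\qquad Q=\begin{bmatrix}4/5+u&\sqrt\delta\\\sqrt\delta&2/5-4u\end{bmatrix}.
$$
The spectral radius of $Q$ is below one, since $Q[1,1]<1$ and $\det(I-Q)=3/35+u/5>0$. With $x=1/z_1$ and $y=1/z_2$,
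$$
a^\top Z(I-QZ)^{-1}R=\frac{x+2y+7u}{70\,q(x,y)},\qquad q(x,y)=(x-\tfrac45-u)(y-\tfrac25+4u)-\delta.
$$
Expanding both sides shows that
$$
(x+2y+7u)(4x-y-\tfrac{14}5)-7q(x,y)=2(2x^2-y^2-1).
$$
The right side vanishes at $x=\sqrt{1+s}$, $y=\sqrt{1+2s}$. Along the curve $z(s)$ we therefore have
$$
r+a^\top Z(I-QZ)^{-1}R=\frac12+\frac1{40\sqrt{1+s}-10\sqrt{1+2s}-28}, \tag{9}
$$
which does not depend on $u$ and equals one at $s=0$.

It follows that the positive matrix with blocks $r,a^\top,R,Q$ fixes the positive vector $(1,(I-Q)^{-1}R)$. Conjugation by the corresponding diagonal matrix makes it stochastic, and preserves (9) and the diagonal entries. The resulting models have the same duration law. Their gamma laws fix the labels and $\Gamma[1,1]=4/5+u$, so no two are equivalent. ∎

The last two proofs use the first coefficients of $\Phi_k$. Drop the index $k$ and put $w_{ef}=a[e]Q[e,f]R[f]$ for $e\ne f$. Let $c_e,c_{ee},c_{ef},c_{eef}$ be the coefficients of $z_e,z_e^2,z_ez_f,z_e^2z_f$. The constant term is $r$, and enumeration of paths gives
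$$
\begin{gathered}
c_e=a[e]R[e],\qquad c_{ee}=c_eQ[e,e],\qquad c_{ef}=w_{ef}+w_{fe},\\
c_{eef}=c_{ef}Q[e,e]+c_eQ[e,f]Q[f,e],\qquad w_{ef}w_{fe}=c_ec_fQ[e,f]Q[f,e].
\end{gathered} \tag{10}
$$

**Proof of Theorem 4.** We first show that there is $c_0>0$ such that every $\theta\in\Theta$ of the same size as $\theta_0$ satisfies
$$
\|F_\theta-F_{\theta_0}\|_\infty\ge c_0\min\{1,d(\theta,\theta_0)\}. \tag{11}
$$
The map $\theta\mapsto F_\theta$ is continuous for the uniform norm, because (2) is continuous in $\theta$ and each $F_\theta$ is continuous. Suppose that (11) fails. Compactness and Theorem 1 give a sequence $\theta_l\to\theta_*\equiv\theta_0$ such that
$$
\|F_{\theta_l}-F_{\theta_*}\|_\infty=o(\|\theta_l-\theta_*\|).
$$
Along a subsequence, $(\theta_l-\theta_*)/\|\theta_l-\theta_*\|$ tends to a unit vector $\dot\theta$. Dots will denote derivatives at $\theta_*$ in this direction. Since $|L(s)-\tilde L(s)|\le\|F-\tilde F\|_\infty$ for $s>0$, we have $\dot L=0$. Differentiating (2) and multiplying by $D^2$ gives
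$$
(\dot ND-N\dot D)(z(s))-\sum_jP_j(z(s))\Big(\dot\alpha_j\log(1+\beta_js)+\frac{\alpha_j\dot\beta_js}{1+\beta_js}\Big)=0.
$$
By Lemma 3, the logarithmic terms give $\dot\alpha_j=0$. In the coefficient of each $z(s)^v$, the distinct poles then give $\dot\beta_jP_{j,v}=0$, so $\dot\beta_j=0$. Finally $\dot\Phi=0$, and (1) gives $\dot\pi_k=0$ and $\dot\Phi_k=0$.

By (10), $\theta_*$ also satisfies Assumption 2. In each component, (10) shows that $r$, $a[e]R[e]$, $Q[e,e]$, $w_{ef}+w_{fe}$ and $w_{ef}w_{fe}$ have zero derivative. As $w_{ef}\ne w_{fe}$, we get $\dot w_{ef}=0$. With $g_0=0$ and $g_e=\dot R[e]/R[e]$, these relations read
$$
\dot\Gamma[e,f]=(g_e-g_f)\Gamma[e,f]\qquad\text{for all }e,f\ge0.
$$
The rows of $\dot\Gamma$ sum to zero, so $g=\Gamma g$. Thus $g$ is constant and $\dot\Gamma=0$. We have shown that $\dot\theta=0$, a contradiction. This proves (11).

The inequality of Massart (1990) states that $\mathbb P(\|F_n-F_{\theta_0}\|_\infty>y)\le2e^{-2ny^2}$. Outside an event of probability $2n^{-2}$, the norm is therefore at most $\sqrt{\log n/n}$. By Theorem 1 and compactness, $\|F_\theta-F_{\theta_0}\|_\infty$ is bounded away from zero over the models of $\Theta$ of smaller size. For large $n$ the correct size is then selected, and
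$$
\|F_{\hat\theta}-F_{\theta_0}\|_\infty\le2\|F_n-F_{\theta_0}\|_\infty<c_0.
$$
By (11), $d(\hat\theta,\theta_0)\le2\|F_n-F_{\theta_0}\|_\infty/c_0$. A second use of Massart's inequality concludes the proof. ∎

**Proof of Theorem 5.** Constants are absolute and may change from line to line.

*Step 1: count vectors.* On $\mathcal G_E$, the coefficient $c_e$ has order $E^{-1}$, the coefficients $c_{ee}$ and $c_{ef}$ have order $E^{-2}$, and $c_{eef}$ has order $E^{-3}$. By (10),
$$
Q[e,f]Q[f,e]=\frac{c_{eef}}{c_e}-\frac{c_{ee}c_{ef}}{c_e^2}.
$$
Both terms are $O(E^{-2})$, and their difference is at least $E^{-2}/16$. So a sufficiently small constant relative error on these $O(E^2)$ coefficients solves the task. Each coefficient is the probability of one count vector. By the Chernoff and union bounds, empirical frequencies reach this accuracy with $CE^3\log E$ observations.

*Step 2: upper bound for durations.* Let $\tilde\Gamma\in\mathcal G_E$ minimize the uniform distance between its duration distribution function $\tilde F$ and $F_n$. With probability at least $2/3$, $\|F-\tilde F\|_\infty\le\varepsilon:=2/\sqrt n$. Consider
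$$
G=D\tilde D\,(\Phi_1-\tilde\Phi_1),
$$
a polynomial of degree at most two in each of $z_1,\dots,z_E$. Since $\operatorname{tr}Q^i\le(3/4)^i$, the series for $\log D$ shows that $1/4\le|D|,|\tilde D|\le4$ on the unit polydisc. There $|G|\le32$, and by the maximum principle $|G(w)|\le32\prod_e\max(1,|w_e|)^2$ everywhere. On the disc $|s-2|\le1$ we have $|L-\tilde L|\le3\varepsilon$ and $|z_0(s)|\ge c$, so $|G(z(s))|\le C\varepsilon$.

The branch points lie in $[-1,-1/2]$ and are at least $2\delta$ apart, with $\delta=1/(16E)$. Let $\varrho(s)$ be the distance from $s$ to the nearest one. Fix $e\ne f$ and $n_e,n_f\in\{0,1,2\}$, and follow this path:

1. go straight from $2$ to $b_e+\mathrm i$, and down to $b_e+\mathrm i\delta$;
2. circle $b_e$ exactly $n_e$ times, and return to $2$ by the same segments;
3. do the same for $f$;
4. follow the real axis from $2$ to $s_*=E^4$.

Along this path, $\varrho\ge\delta$ and $\int|ds|/\varrho(s)\le C\log E$. We can therefore cut it at points $s_0=2,\dots,s_l=s_*$, with $l\le C\log E$, so that the piece starting at $s_i$ stays within $\varrho(s_i)/20$ of $s_i$.

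Let $M_i$ be the maximum modulus of the continuation of $G(z(s))$ on the disc of centre $s_i$ and radius $\varrho(s_i)/8$. On the concentric disc of radius $\varrho(s_i)/2$, this function is holomorphic and bounded by $\Lambda=32(32E)^{3E}$. The disc defining $M_{i+1}$ lies in the concentric disc of radius $\varrho(s_i)/4$. Hadamard's three-circles theorem gives $M_{i+1}\le(M_i\Lambda)^{1/2}$. Hence, when $C\varepsilon\le1$,
$$
\big|G\big(\omega_e^{n_e}z_e(s_*),\ \omega_f^{n_f}z_f(s_*),\ z'\big)\big|\le\tau:=\Lambda\,(C\varepsilon)^{E^{-C}},
$$
where $z'$ collects the other coordinates of $z(s_*)$.

The points $1,\omega_e,\omega_e^2$ are separated by an absolute constant and $z_e(s_*)\ge cE^{-6}$, and likewise for $f$. Lagrange interpolation on these nine values gives $|G(w_e,w_f,z')|\le CE^{24}\tau$ for $|w_e|,|w_f|\le1$. The coordinates of $z'$ are at most $E^{-4}$, so Schwarz's lemma gives
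$$
|G(w_e,w_f,0)|\le CE^{24}\tau+64E^{-4}.
$$
For $n=\lfloor\exp(E^{C'})\rfloor$ with $C'$ large, the right side is $O(E^{-4})$. Dividing by $D\tilde D$ and applying Cauchy's estimates, we find that the coefficients used in Step 1 differ by $O(E^{-4})$ between $\Gamma$ and $\tilde\Gamma$. This is a relative error $O(1/E)$, so $\tilde\Gamma$ solves the task for large $E$.

*Step 3: approximation of duration laws.* With $y=1/(1+s)$,
$$
(1+\beta s)^{-\alpha}=\Big(\frac{y}{\beta-(\beta-1)y}\Big)^\alpha.
$$
For $\beta\ge1$, a gamma law is thus a mixture of gamma laws of scale one, with a negative binomial increment of the shape (see Moschopoulos, 1985). It follows that $T$ has density $\mathbb E[g_X]$, where $X\ge1$ is a random shape and $g_u(t)=t^{u-1}e^{-t}/\Gamma(u)$. At $y=1.05$ the right side of the last display is at most $1.2$, and $\mathbb P(M>i)\le(3/4)^i$. Hence $\mathbb E[1.05^X]\le\mathbb E[1.2^M]\le12$.

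The map $u\mapsto g_u$ is holomorphic on $\operatorname{Re}u>0$, with values in $L^1$. For $x\ge1/2$ and real $b$, the product formula for Euler's function gives
$$
\|g_{x+\mathrm ib}\|_1^2=\prod_{i\ge0}\Big(1+\frac{b^2}{(x+i)^2}\Big)\le\cosh(\pi b)\le e^{\pi|b|}.
$$
Let $m=2^\ell$, and cover $[1,m)$ by the intervals $I_i=[2^i,2^{i+1})$, $0\le i<\ell$. On the disc of radius $2^i$ around the midpoint of $I_i$, we have $\|g_u\|_1\le e^{\pi m/4}$. The first $2m$ Taylor terms therefore approximate $g_u$ on $I_i$ within $2\cdot4^{-m}e^{\pi m/4}\le2e^{-m/2}$.

Consequently, if two matrices of $\mathcal G_E$ give the same values to the $2m\ell$ quantities
$$
\mathbb E\big[X^q\,\mathbf 1_{\{X\in I_i\}}\big],\qquad 0\le q<2m,\quad 0\le i<\ell, \tag{12}
$$
then their duration densities differ in $L^1$ by at most $4e^{-m/2}+24\cdot1.05^{-m}\le Ce^{-cm}$.

*Step 4: lower bound.* We match the quantities (12) by the Borsuk–Ulam theorem, a device used for Gaussian mixtures by Hardt and Price (2015). Let $B$ range over the symmetric $E\times E$ matrices with zero diagonal and $\max_{e,f}|B[e,f]|=1$. They form a topological sphere of dimension $E(E-1)/2-1$, symmetric under $B\mapsto-B$. Define $\Gamma_B\in\mathcal G_E$ by
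$$
a[f]=\frac1{2E},\qquad Q[e,f]=\frac{1+B[e,f]/2}{2E}.
$$
The quantities (12) are continuous in $B$, since the path lengths have uniform geometric tails. Take the largest $\ell$ with $2\ell\,2^\ell<E(E-1)/2$, so that $m\ge cE^2/\log E$. By the Borsuk–Ulam theorem, some pair $\Gamma_B,\Gamma_{-B}$ gives the same values to (12).

At an entry where $|B[e,f]|=1$, the two values of $Q[e,f]Q[f,e]$ differ by a factor of nine. No number is within a factor of two of both. A successful estimator therefore forces the total variation distance between the two sample laws to be at least $1/3$. By Step 3 this distance is at most $Cne^{-cm}$, which gives the lower bound. ∎
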